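# A PROOF FROM ONE INEQUALITY OF THE OPTIMALITY THEOREM FOR PARTITION FUNCTION RATIO ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Potamianos identifies the best auxiliary probability mass function for two Monte Carlo estimators of a partition function ratio, gives a divergence characterization of one optimum, and compares the resulting errors. It concerns positive distributions on a finite state space, two equally large collections of exact and independent samples, and the asymptotic mean square error of the logarithm of the estimate. Under these same assumptions, we prove the whole theorem, including the error formulas and the uniqueness of the optima, from the inequality $\ln x\le x-1$ and elementary moment calculations. The ingredients are classical. The simplification is that one short argument replaces a limit theorem and three separate minimizations.

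## 1. Introduction

Likelihood based inference for *Markov random fields* (*MRFs*) requires ratios of *partition functions* (*PFs*), which usually have to be estimated by simulation. Potamianos [1] studied two estimators of such a ratio, due to Bennett [2] and to Torrie and Valleau [3]. Each depends on an auxiliary probability mass function. The main result of [1], its Theorem 1, determines the best such function for each estimator when the samples are exact and independent. Its proof is a sketch: the error formulas are referred to the central limit theorem and the delta method, the minimizations are not carried out, and global optimality is asserted.

The shortest complete route known to us is assembled from several sources. The optimal form of the first estimator is Bennett's [2], and Meng and Wong [4] prove its optimality by the Cauchy-Schwarz inequality. The optimum for the second follows from the usual Cauchy-Schwarz or Jensen argument of importance sampling (see the survey [5]). The divergence criterion follows from Topsøe's compensation identity [6]. Chen and Shao [7] give a related comparison of the two methods, in which the second estimator uses a single collection of samples and has a different optimum.

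The work closest to ours is that of Reinhardt and Grubmüller [8], [9]. They express the errors through an intermediate distribution, and obtain the harmonic and quadratic means as optima by variation of a first order approximation. The underlying fact, that normalized power means minimize sums of divergences, is due to Sibson [10] and Amari [11]. Finite sample bounds for the self-consistent version of Bennett's estimator, which we do not consider, appear in [12].

Here we treat all parts of the theorem together. Both estimators are quotients of two importance sampling averages, so one calculation gives both errors. Each of the three criteria then becomes an increasing function of a single divergence, which vanishes only at the claimed optimum. No result of [1]-[12] is assumed.

Section 2 fixes the notation, Section 3 states and proves the theorem, Section 4 compares the proof with earlier ones, and Section 5 concludes.

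## 2. Background and Notation

Let $\Omega=E^{MN}$ be the set of states of a random field on an $M\times N$ grid, with values in a finite set $E$. We consider two MRFs with Gibbs distributions

$$\pi_i(\mathbf h)=\frac{A_i(\mathbf h)}{Z_i},\qquad Z_i=\sum_{\mathbf h\in\Omega}A_i(\mathbf h),\qquad i=0,1, \tag{1}$$

where $0<A_i(\mathbf h)<+\infty$. Only this positivity and the finiteness of $\Omega$ will be used. From now on, $\sum$ without limits denotes summation over $\Omega$, with the argument $\mathbf h$ suppressed.

Let $\mathcal P$ be the set of strictly positive probability mass functions on $\Omega$. For $a,b\in\mathcal P$, the *divergence* and the *chi-square divergence* are

$$d(a,b)=\sum a\ln\frac ab,\qquad \chi^2(a,b)=\sum\frac{a^2}{b}-1. \tag{2}$$

If $\mathbf H$ is drawn from $b$, then $a(\mathbf H)/b(\mathbf H)$ has mean $1$ and variance $\chi^2(a,b)$. For a random variable $X$, we write $\|X\|=(\mathbf E[X^2])^{1/2}$.

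## 3. Optimality of the Two Ratio Estimators

Fix $\omega\in\mathcal P$. Both estimators of $Z_1/Z_0$ have the form

$$\Delta\hat Z_j(K)=\frac{\frac1K\sum_{k=1}^K A_1(\mathbf H_k^{(0)})\,/\,\omega(\mathbf H_k^{(0)})}{\frac1K\sum_{k=1}^K A_0(\mathbf H_k^{(1)})\,/\,\omega(\mathbf H_k^{(1)})},\qquad j=1,2, \tag{3}$$

where the $2K$ samples are independent. For $j=1$, sample $\mathbf H_k^{(i)}$ is drawn from $\pi_i$. For $j=2$, all samples are drawn from $\omega$. The *asymptotic mean square errors* are[^1]

$$MSE_j(\omega)=\lim_{K\to+\infty}K\,\mathbf E\Big[\Big(\ln\Delta\hat Z_j(K)-\ln\frac{Z_1}{Z_0}\Big)^2\Big]. \tag{4}$$

Finally, let

$$\bar\omega=\frac{\pi_0+\pi_1}{2},\qquad \bar{\bar\omega}=\frac{\sqrt{\pi_0^2+\pi_1^2}}{C},\qquad C=\sum\sqrt{\pi_0^2+\pi_1^2}. \tag{5}$$

**Theorem 1** (Potamianos [1]): *For the positive distributions (1) and the independent samples in (3), the limits (4) exist for every $\omega\in\mathcal P$, and*

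$$\bar\omega=\arg\min_{\omega\in\mathcal P}MSE_1(\omega), \tag{6a}$$

$$\bar\omega=\arg\min_{\omega\in\mathcal P}\{d(\pi_0,\omega)+d(\pi_1,\omega)\}, \tag{6b}$$

$$\bar{\bar\omega}=\arg\min_{\omega\in\mathcal P}MSE_2(\omega), \tag{6c}$$

*each minimizer being global and unique. Moreover,*

$$MSE_2(\bar{\bar\omega})\le MSE_2(\bar\omega)\le MSE_1(\bar\omega). \tag{7}$$

**Proof:** Applying $\ln x\le x-1$ to $x$ and to $1/x$ gives

$$1-\frac1x\;\le\;\ln x\;\le\;x-1,\qquad x>0, \tag{8}$$

with both inequalities strict unless $x=1$. For $a,b\in\mathcal P$, put $x=a/b$, multiply by $a$, and sum. This yields

$$0<d(a,b)<\chi^2(a,b)\qquad\text{if } a\ne b, \tag{9}$$

whereas both divergences vanish if $a=b$.

*The errors.* Let $W$ be the average of $K$ independent copies of $a(\mathbf H)/b(\mathbf H)$, with $\mathbf H$ drawn from $b$. Then $W\ge\varepsilon=\min_{\Omega}a/b>0$, and (8) gives

$$0\le W-1-\ln W\le (W-1)^2/\varepsilon .$$

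With $\xi=a(\mathbf H)/b(\mathbf H)-1$, which is bounded and has mean zero,

$$\mathbf E[(W-1)^4]=\frac{K\,\mathbf E[\xi^4]+3K(K-1)\,(\mathbf E[\xi^2])^2}{K^4}=O(K^{-2}).$$

Hence $\|\ln W-(W-1)\|=O(1/K)$. If $W'$ is an independent average of the same kind, built from $a',b'\in\mathcal P$, the triangle inequality gives $\|\ln(W/W')\|=\|W-W'\|+O(1/K)$. Since $W$ and $W'$ have equal means, $\|W-W'\|^2$ is the sum of their variances. Therefore,

$$\lim_{K\to+\infty}K\,\|\ln(W/W')\|^2=\chi^2(a,b)+\chi^2(a',b'). \tag{10}$$

Let $r_\omega\in\mathcal P$ be proportional to $\pi_0\pi_1/\omega$. Substituting $A_i=Z_i\pi_i$ in (3) shows that $\Delta\hat Z_j(K)/(Z_1/Z_0)$ is such a quotient $W/W'$. For $j=1$ the two pairs are $(r_\omega,\pi_0)$ and $(r_\omega,\pi_1)$, because the normalizing constant of $r_\omega$ cancels. For $j=2$ they are $(\pi_1,\omega)$ and $(\pi_0,\omega)$. Thus (10) gives both limits in (4).

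*The minima.* Put $s=\sum\pi_0\pi_1/\bar\omega>0$. Then $r_{\bar\omega}=\pi_0\pi_1/(s\bar\omega)$, that is, $1/\pi_0+1/\pi_1=2/(s\,r_{\bar\omega})$. Adding the two terms of each criterion, we obtain

$$MSE_1(\omega)+2=\sum r_\omega^2\Big(\frac1{\pi_0}+\frac1{\pi_1}\Big)=\frac2s\,\big[1+\chi^2(r_\omega,r_{\bar\omega})\big], \tag{11a}$$

$$d(\pi_0,\omega)+d(\pi_1,\omega)=d(\pi_0,\bar\omega)+d(\pi_1,\bar\omega)+2\,d(\bar\omega,\omega), \tag{11b}$$

$$MSE_2(\omega)+2=\sum\frac{\pi_0^2+\pi_1^2}{\omega}=C^2\,\big[1+\chi^2(\bar{\bar\omega},\omega)\big]. \tag{11c}$$

Now $r_\omega=r_{\bar\omega}$ exactly when $\omega$ is proportional to $\bar\omega$, and hence equal to it. So (9) and (11) prove (6a)-(6c), with uniqueness.

*The comparison.* The first inequality in (7) is a case of (6c). For the second, use $\pi_0^2+\pi_1^2=4\bar\omega^2-2\pi_0\pi_1$ in (11c), and compare the outer terms of (8) at $x=s$:

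$$MSE_2(\bar\omega)+2=4-2s\;\le\;\frac2s=MSE_1(\bar\omega)+2.\qquad\square$$

The proof also gives the exact loss incurred by any other $\omega$, namely the last term in each line of (11). In addition, its final line shows that $MSE_2(\bar\omega)=s\,MSE_1(\bar\omega)$.

## 4. Comparison with Earlier Proofs

The table sets our argument beside the shortest complete route described in Section 1.

| Part | Earlier route | Present proof |
|---|---|---|
| Limits (4) | Central limit theorem, delta method, and a moment bound | (8) and a fourth moment |
| (6a) | Cauchy-Schwarz applied to a quotient of sums | (9), read off from (11a) |
| (6b) | Compensation identity and nonnegativity of $d$ | (9), read off from (11b) |
| (6c) | A second Cauchy-Schwarz or Jensen argument | (9), read off from (11c) |
| (7) | An inequality between two sums of rational functions | (8) at $x=s$ |

There are two savings. First, the central limit theorem gives convergence in distribution, so a moment bound must be added to reach the mean square limit (4). With (8), that bound suffices by itself. Second, the normalization that puts both estimators in the form $W/W'$ also removes the denominator from the expression for $MSE_1$ in [1, (17a)]. The three minimizations then become the single statement (9), and the constant $s$ that appears along the way settles (7).

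We do not claim the individual steps as new. The derivation of (10) is the textbook moment form of the delta method [13], with (8) in place of a Taylor remainder. The middle expression of (11a) appears in [9]. Identity (11b) is Topsøe's [6], (11c) is Sibson's identity of order $2$ [10], and the last equality in (11a) is the same algebra at order $-1$. If the error formula is granted and only (6a) is wanted, our argument is the Cauchy-Schwarz proof of [4] in another form, and is about as long. The gain lies in the proof of the complete theorem.

## 5. Conclusions

Theorem 1 of [1] follows in full from $\ln x\le x-1$, a fourth moment calculation, and three one-line identities. The same inequality linearizes the estimators, identifies the optima, and orders the errors. As in [1], the samples are exact and independent. Correlated Markov chain samples, and the reuse of one collection in both parts of (3), lead to different error formulas and are not covered.

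[^1]: The square is missing from the printed definition [1, (11)]. It is required by the name of the quantity and by the formulas [1, (17)], which agree with (11a) and (11c) here.

## References

[1] G. Potamianos, "Efficient Monte Carlo estimation of partition function ratios of Markov random fields," *Proc. Conf. Information Sciences and Systems*, Princeton, NJ, vol. II, pp. 1212-1215, 1996.

[2] C.H. Bennett, "Efficient estimation of free energy differences from Monte Carlo data," *J. Comp. Physics*, vol. 22, pp. 245-268, 1976.

[3] G.M. Torrie and J.P. Valleau, "Nonphysical sampling distributions in Monte Carlo free-energy estimation: Umbrella sampling," *J. Comp. Physics*, vol. 23, pp. 187-199, 1977.

[4] X.-L. Meng and W.H. Wong, "Simulating ratios of normalizing constants via a simple identity: A theoretical exploration," *Statistica Sinica*, vol. 6, pp. 831-860, 1996.

[5] F. Llorente and L. Martino, "Optimality in importance sampling: A gentle survey," arXiv:2502.07396, 2025.

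[6] F. Topsøe, "An information theoretical identity and a problem involving capacity," *Studia Sci. Math. Hungar.*, vol. 2, pp. 291-292, 1967.

[7] M.-H. Chen and Q.-M. Shao, "On Monte Carlo methods for estimating ratios of normalizing constants," *Ann. Stat.*, vol. 25, pp. 1563-1594, 1997.

[8] M. Reinhardt and H. Grubmüller, "Determining free energy differences through variational morphing," arXiv:1906.12124, 2019.

[9] M. Reinhardt and H. Grubmüller, "Small sample limit of the Bennett acceptance ratio method and the variationally derived intermediates," arXiv:2108.12273, 2021.

[10] R. Sibson, "Information radius," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 14, pp. 149-160, 1969.

[11] S. Amari, "Integration of stochastic models by minimizing α-divergence," *Neural Computation*, vol. 19, pp. 2780-2796, 2007.

[12] G. Micaletto, "Finite-sample bounds for estimating normalizing constants by classification," arXiv:2610.17403, 2026.

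[13] P.J. Bickel and K.A. Doksum, *Mathematical Statistics. Basic Ideas and Selected Topics*. Oakland, CA: Holden-Day, 1977.
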